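# Multi-Stage Programming Under Dependent Demands, with Few Stock Positions or Few Market States

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dynamic programming solves an $m$-stage allocation problem efficiently when both the stock carried forward and the state of the demand process take few values. For two classes of models we show that one of these conditions is enough for approximation in quasi-polynomial time.

The first class is the principal subject of the paper. The stock has at most $q$ positions and the stage costs are bounded. The demands may depend on the past in any way, provided they can be simulated from any history. For fixed $q$, a plan within $\varepsilon$ of the minimum expected total cost is computed in time quasi-polynomial in $m$, $1/\varepsilon$ and the length of an observation.

The second class consists of linear programs of any size, with nonnegative costs, in which shortages can be bought at stated prices. The demands come from any number of independent, observed Markov chains with $S$ states each. No stationarity or mixing is assumed. For fixed $S$ and $\varepsilon$, a linear program of quasi-polynomial size yields a plan whose excess cost is at most $\varepsilon$ times the expected purchase price of all demand, plus a small additive term. Without capacity restrictions, the plan is within a factor $1+\varepsilon$ of optimal, up to the same term.

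---

Dantzig [7] showed that an $m$-stage linear program under uncertainty reduces, one stage at a time, to a convex problem. He pointed out that the argument allows the demand of one stage to depend on earlier demands. He doubted, however, that the resulting cost functions could be computed outside the simplest cases, and he asked for an efficient computational theory.

The known guarantees leave a wide gap. Methods that sample a tree of scenarios have bounds exponential in $m$ [9, 13, 15]. For independent stages, cutting-plane methods have bounds polynomial in $m$ but exponential in the number of commodities stocked [10]. For arbitrary dependence, Chen and Goldberg [5] solve optimal stopping problems in time polynomial in $m$ and exponential in a power of $1/\varepsilon$. Zhang and Jaillet [16] and Cetin, Chen and Goldberg [2] obtain bounds of this kind for convex and packing problems, with an error of $\varepsilon$ *per stage*. If the total error is to be $\varepsilon$, these last bounds are again exponential in $m$.

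The models below are complete in Dantzig's sense: no earlier decision can leave a later stage without a feasible choice. A *plan* specifies each decision as a function of what has been observed. Logarithms are to base 2.

**Example 1: A Factory with Limited Storage.** A factory and an outlet can each hold a bounded number of indivisible items. There are charges for shipping, set-up and shortage. Demand depends on the whole record of sales, prices and weather. There are few stock positions, but exponentially many relevant histories.

**Example 2: Buyers Who Postpone.** Many plants and warehouses supply many buyers. Each buyer is uninterested, waiting, or finished buying, and changes state with probabilities that vary from month to month. This is the postponement of demand mentioned in [7]. Each buyer has three states, but the vector of stocks has high dimension.

**Example 3: The Multi-Stage Problem with Few Stock Positions.**

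This class contains Example 1. At stage $t=1,\dots,m$ the planner makes an observation described by at most $\ell$ bits. The observations so far form the *history*, and their joint distribution is arbitrary. A simulator draws the next observation from its conditional distribution given any history.

The planner then moves the stock from its position $x$ to a position $y$, out of $q$ positions, at a cost $c_t(x,y)\in[0,1]$ which may depend on the history. Some moves may be forbidden, but at least one is permitted from each position. No convexity is assumed. A call of the simulator, an evaluation of a cost, and an arithmetic operation each count as one step.

**Theorem 1:** *Let $0<\varepsilon<1/2$. There is a randomized procedure which, with probability at least $1-\varepsilon$, estimates the minimum expected total cost within $\varepsilon$ and defines a plan whose expected total cost is within $\varepsilon$ of the minimum. The estimate, and each decision along the history that actually occurs, require at most*

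$$\exp\Big(\big(q\log(2m\ell/\varepsilon)\big)^{O(q)}\Big) \tag{1}$$

*steps.*

In particular, this covers optimal switching among a fixed number of modes, driven by an arbitrary process. The proof is by induction on $q$. It uses repeated subtraction of subsolutions, as do [3, 5], and a doubling of prices of the kind used by Clarkson [6] and by Luby and Nisan [11]. The new point is that one position can be eliminated at the expense of only polylogarithmically many nested simulations.

**Example 4: The Multi-Stage Linear Program with Markov Demands.**

This class contains Example 2. The structure is

$$\sum_{s\le t}A_{ts}X_s+u_t\ \ge\ a_t+D_t,\qquad X_t\ge0,\quad u_t\ge 0\qquad(t=1,\dots,m), \tag{2}$$

written briefly as $AX+u\ge a+D$. The matrix $A$ and the vector $a$ are known and may have entries of either sign. Capacities appear as negative entries of $a$. The vector $u$ consists of purchases that make up shortages. The cost is $c\cdot X+\alpha\cdot u$, with $c,\alpha\ge0$. Let $v$ be its minimum expectation.

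The demand $D$ comes from independent *markets*, each with at most $S$ states and a known initial state. At stage $t$ each market draws an outcome from a listed finite distribution, which depends on the market, on $t$, and on its current state. The outcome specifies the next state and a nonnegative vector of demands in rows of stage $t$ or later. It is observed before $X_t$ is chosen. The vector $D$ is the sum of all these demand vectors. The case $S=1$ is that of independent stages.

Let $N\ge2$ be the total number of stages, rows, columns and listed outcomes. Let $U\ge2$ bound the absolute values of the data and the levels $X$ in some optimal plan.

**Theorem 2:** *Let $0<\varepsilon,\eta<1$. By sampling, one can form a linear program of size*

$$\exp\Big(\varepsilon^{-1}\big(S\log(NU/\eta)\big)^{O(S)}\Big) \tag{3}$$

*whose solution defines a feasible plan. With probability at least $1-\eta$, the expected cost of this plan is at most $v+\varepsilon\,E[\alpha\cdot D]+\eta$. If $a\ge0$, it is also at most $(1+\varepsilon)v+\eta$.*

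The plan is a polynomial decision rule [1], related to the rules of bounded depth in [8]. Its negative levels are corrected in the manner of [4]. The accuracy is established with the noise operator on product spaces [12] and a stability lemma for arbitrary finite Markov chains. That lemma is in the spirit of Sonin's decomposition–separation theorem [14], but does not use it.

## Solution for Example 3: Few Stock Positions

The induction requires a wider class of problems. There is a finite tree of histories with at most $m$ stages, whose leaves may lie at different stages. In position $x$ the planner may move, or may *stop* and pay $e_t(x)$. At a leaf he must stop. Costs have either sign and absolute value at most $B$. Writing $E_t$ for expectation given the history, the minimum cost satisfies

$$V_t(x)=\min\Big\{e_t(x),\ \min_y\big[c_t(x,y)+E_tV_{t+1}(y)\big]\Big\}, \tag{4}$$

with $V=e$ at the leaves.

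A problem is *plain* if stopping is allowed only at the leaves. Example 3 becomes a plain problem if we append a last stage with $e=0$ and charge $m+2$ for each forbidden move.

To *solve* a problem to a given accuracy means to approximate $V$ at every history and position. Given values of accuracy a small multiple of $\varepsilon/m$, always choosing the best-looking option in (4) gives a plan within $\varepsilon$ of optimal from every start. For $\varepsilon<1$ this plan makes no forbidden move.

We describe the procedure in terms of *tables*, which assign a number or a position to every history. A new table is formed in one of two ways:

- as a function of earlier tables along the history so far;
- as an estimate of $E_t$ of a function of earlier tables along the whole path.

The *depth* is the length of the longest chain of these operations. For now, all estimates are supposed as accurate as required. Sampling is treated at the end, where we shall see that very few entries need be computed.

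Call $L$ a *$\delta$-subsolution* if, for all available options,

$$L_t(x)\le e_t(x)+\delta,\qquad L_t(x)\le c_t(x,y)+E_tL_{t+1}(y)+\delta. \tag{5}$$

Then $V\ge L-m\delta$. The maximum of several $\delta$-subsolutions is again one. To *subtract* $L$ is to replace the costs by

$$\big(c_t(x,y)+E_tL_{t+1}(y)-L_t(x)\big)^+,\qquad \big(e_t(x)-L_t(x)\big)^+ .$$

Without the positive parts the new value would be $V-L$, by telescoping. With them, and with expectations estimated within $\delta$, it is $V-L+O(m\delta)$.

A *track* from position $x$ at a history of stage $s$ is a plan that stops only at a leaf. We write $z_t$ for its position after stage $t$, with $z_{s-1}=x$.

**Lemma 1:** *Let a track have expected cost $C=V_s(x)+G$, and let $2^K\delta>2mB$. Solving $K+1$ successive problems with $q-1$ positions, costs $O(m2^K\delta)$ and accuracy of order $\delta/m$ produces the following on the subtree of the starting history:*

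(i) *$K$ plans, one of which costs at most $C-(G-3m\delta)/K$. In a plain problem these plans are tracks.*

(ii) *A $4\delta$-subsolution $L$ with $L_s(x)\ge C-KG-2m\delta$.*

**Proof:** A *detour* at stage $t$ starts from $z_{t-1}$ and does something other than move to $z_t$. It ends when it stops or first moves back onto the track. It *covers* the stages from $t$ through the stage of return, or all remaining stages if it stops. Its *saving* is the cost of the track on the covered stages less its own cost.

Attach a price $p_t>0$ to each history that is not a leaf, and price zero to the leaves. The *surplus* of a detour is its expected saving less the expected prices of the stages it covers. Let $\sigma_t$ be the largest surplus of a detour starting at the current history, or $-\infty$ if there is none. It cannot increase when prices increase, and

$$\sigma_t\le 2mB-p_t. \tag{6}$$

Finding $\sigma_t$ is a problem with $q-1$ positions. Let $J_t$ be the expected cost of the track from stage $t$ on, less the expected prices from stage $t$ on. Form a reduced problem whose positions at stage $t$ are the $y\ne z_{t-1}$. It has the original moves to positions other than $z_t$, and the stopping cost

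$$\min\{e_t(y),\ c_t(y,z_t)+E_tJ_{t+1}\}.$$

At the leaves the stopping cost is $e$. If $V'$ is the value of the reduced problem, then

$$\sigma_t=J_t-\min\Big\{e_t(z_{t-1}),\ \min_{y\ne z_t}\big[c_t(z_{t-1},y)+E_tV'_{t+1}(y)\big]\Big\}. \tag{7}$$

One solution of the reduced problem therefore gives, at every history, an estimate $\hat\sigma_t$ within $\delta$ of $\sigma_t$ and a detour of surplus at least $\hat\sigma_t-\delta$. For $q=1$ there is nothing to solve.

Start with every non-leaf price equal to $\delta$, and perform $K$ rounds. In round $k$, *mark* the histories where $\hat\sigma_t>\delta$. Plan $k$ follows the track, but takes the computed detour whenever it reaches a marked history not already covered by an earlier detour. Then double the price at every non-leaf history covered by a detour of plan $k$. Whether a history is covered is determined by that history.

Let $C_k$ be the expected cost of plan $k$. Its detours cover disjoint sets of stages and have nonnegative surplus. Hence round $k$ raises $E\sum_tp_t$ by at most $C-C_k$. The final prices thus satisfy

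$$E\sum_t p_t\ \le\ m\delta+\sum_{k=1}^K(C-C_k)\ \le\ m\delta+KG. \tag{8}$$

At the final prices, $\sigma_t\le2\delta$ everywhere. Indeed, a history with $\sigma_t>2\delta$ had at least that surplus in every round, so it was marked in every round. Every marked history is covered, either by its own detour or by an earlier one. Its price is therefore $2^K\delta>2mB$, contrary to (6).

Using the final prices, put $L_t(z_{t-1})=J_t$ and $L_t(y)=V'_t(y)$ for $y\ne z_{t-1}$. Off the track, (5) follows from the definition of $V'$. For the move along the track it follows from $p_t\ge0$. For the other options at $z_{t-1}$ it follows from (7), with error $2\delta$. Thus $L$ is a $2\delta$-subsolution, and

$$L_s(x)=C-E\sum_t p_t .$$

Since $V_s(x)\ge L_s(x)-2m\delta$, (8) gives $\sum_k(C-C_k)\ge G-3m\delta$, which proves (i). Estimating $L$ within $\delta$ and using (8) proves (ii). ∎

From now on $K$ is the least integer for which Lemma 1 applies to all the costs that occur. These will be $O(m^2B)$.

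**Lemma 2:** *A plain problem with $q$ positions can be solved to accuracy $O((m+K)\delta)$ by $O(K^2)$ successive uses of Lemma 1, carried out for all starts in parallel.*

**Proof:** For each start, begin with any track. Repeatedly replace it by the cheapest of the $K$ tracks in (i), estimating their costs within $\delta$. The gap $G$ is replaced by at most

$$(1-1/K)G+3m\delta/K+2\delta .$$

Initially $G<2^K\delta$, so $O(K^2)$ repetitions suffice. ∎

This argument fails when stopping is allowed, because an improved plan may stop early and cease to be a track. For that case we use part (ii).

**Lemma 3:** *Suppose that a problem with $q$ positions has nonnegative costs and $V\le a=O(mB)$ everywhere. One use of Lemma 2, followed by Lemma 1 for all starts in parallel, gives a table $L$ and a new problem with nonnegative costs. The new value differs from $V-L$ by at most $\tau=O(m(m+K)\delta)$, and is at most*

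$$\Big(1-\frac1{40K}\Big)a+\tau .$$

**Proof:** Truncating all costs at $a$ does not change $V$, so we do this first.

*First step.* Consider the plain problem with move costs $\min\{c_t(x,y),e_t(x)\}$ and cost $e$ at the leaves. In it, a planner who pays to stop resumes at a position of his choice. Let $R$ be its value. Put $\beta_t=\min_yE_tR_{t+1}(y)$, with $\beta=0$ at the leaves. Away from the leaves,

$$R_t(x)=\min\Big\{e_t(x)+\beta_t,\ \min_y\big[c_t(x,y)+E_tR_{t+1}(y)\big]\Big\}. \tag{9}$$

Since costs are nonnegative, $R\ge\beta$. Hence $\kappa_t=\beta_t-E_t\beta_{t+1}\ge0$. Subtracting $R-\beta$ from the original problem gives the costs

$$c'_t(x,y)=c_t(x,y)+E_tR_{t+1}(y)-R_t(x)+\kappa_t,\qquad e'_t(x)=e_t(x)+\beta_t-R_t(x).$$

By (9) these costs are nonnegative and have the following property:

> (P) Every move at stage $t$ costs at least $\kappa_t$. From each position, either stopping is free or some move costs exactly $\kappa_t$. Stopping is free at the leaves.

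In the computation we insert the estimates of $E_tR_{t+1}(y)$ from Lemma 2 into the formulas for $\beta$, $R$, $c'$ and $e'$, and use a nonnegative estimate of $\kappa$. Then (P) holds exactly, and the value $V'$ of the resulting problem is $V-(R-\beta)+O(m(m+K)\delta)$. Enlarging $a$ by this error, we have $V'\le a$.

*Second step.* Put $w=a/(20K)$. Fix a starting history at stage $s$ and a position $x$. Follow moves of cost $\kappa_t$ until the first stage $\theta$ at which either

$$e'_\theta(z_{\theta-1})\le w\qquad\text{or}\qquad \kappa_s+\dots+\kappa_\theta\ge w .$$

This is possible by (P). Let $F$ be the event that the first alternative holds at $\theta$.

Form a *short problem* by cutting the tree at $\theta$. Its terminal cost in position $y$ is zero on $F$, and otherwise

$$\min\{e'_\theta(y),\ w-\kappa_s-\dots-\kappa_{\theta-1}\}. \tag{10}$$

The moves just described form a track in the short problem, of cost at most $w$. Apply Lemma 1(ii) to this track. Take the positive part of the resulting table and extend it by zero to all other histories.

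The extended table is a $4\delta$-subsolution for the costs $c',e'$. This is because all costs are nonnegative, and the terminal cost of the short problem is no greater than the cost of any option at $\theta$. Let $L'\ge0$ be the maximum of these tables over all starts. At any history, at most $mq$ starts contribute to the maximum.

We claim that

$$V'_s(x)\ge a-w\quad\text{implies}\quad L'_s(x)\ge w/2-2m\delta. \tag{11}$$

One plan for the full problem follows the track to $\theta$, stops on $F$, and otherwise continues optimally. Thus

$$a-w\le 2w+a(1-P(F)),$$

and $P(F)\le3w/a$.

Next take an optimal plan for the short problem. Its expected cost is at most $w$. Let $H$ be the event that it stops before $\theta$, or pays the first term of (10) at $\theta$. In the full problem, follow this plan, stopping as it does on $H$ and otherwise continuing optimally from $\theta$. This shows that

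$$a-w\le w+a(1-P(H)),$$

and $P(H)\le2w/a$.

Outside $F\cup H$ the optimal short plan pays at least $w$, by (P) and (10). The value of the short problem is therefore at least $w-5w^2/a$. The track costs at least this much, and its gap is at most $5w^2/a$. Lemma 1(ii) now gives

$$L'_s(x)\ge w-5(K+1)w^2/a-2m\delta\ge w/2-2m\delta,$$

which proves (11).

Consequently $V'-L'\le a-w/2+2m\delta$ at every history and position. Subtract $L'$, and let $L$ be the sum of the two tables subtracted. ∎

**Proof of Theorem 1:** Suppose a problem with $q$ positions is to be solved to accuracy $\varepsilon\le B$. Put $n=4mB/\varepsilon$ and $\delta=\varepsilon/(m\log n)^{C_0}$, where $C_0$ is a large absolute constant. Then $K=O(\log n)$.

Subtracting $-B(m-t+1)$ makes all costs nonnegative, with value at most $2mB$. Apply Lemma 3 successively $O(K\log n)$ times. The remaining value is then at most $\varepsilon/2$, and so is the accumulated error. The sum of the subtracted tables approximates $V$ within $\varepsilon$.

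The depths required for $q$ and $q-1$ positions therefore satisfy

$$d_q\le O(K^5)\,(d_{q-1}+1).$$

In passing from $q$ to $q-1$, the parameter $n$ is multiplied by $(m\log n)^{O(1)}$. Hence $K=O(q\log(2qm/\varepsilon))$ throughout the recursion for Example 3. The total depth is

$$d=\big(q\log(2m/\varepsilon)\big)^{O(q)} .$$

It remains to estimate the expectations. Imagine that each one, at every history, is replaced by an average over fresh simulated continuations. The ratio of the range of an averaged quantity to the accuracy required is at most $2^{O(K)}$, with $K$ at its largest value. There are $2^{O(m\ell)}$ histories. Indexing tables by their rounds and by the stages and positions of their starts, there are at most $(mqK)^{O(q)}$ tables.

By Hoeffding's inequality and a union bound, a sample size $M=2^{O(K)}\,\mathrm{poly}(m,\ell,q)$ makes all estimates accurate with probability at least $1-\varepsilon$. Each sample is independent of the earlier tables being averaged, so the inequality applies.

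Finally, compute an entry only when it is requested, and store it for later requests. This does not change the distribution of the answers. One entry requests at most $M\cdot\mathrm{poly}(m,q,K)$ entries of smaller depth. Raising this number to the power $d$ gives (1). ∎

## Solution for Example 4: Markov Demands

The idea is to average an optimal plan over small perturbations of the random outcomes. We must first show that a perturbed market is usually in the same state as the true one, even when the chain does not mix.

Let $Z$ be a Markov chain on at most $m$ consecutive times, with $S$ states at each time and a given initial state. Its transition matrices may vary with time. Their rows may sum to less than one, the deficit being the probability of *death*.

At each time $s$ while $Z$ is alive, release a unit of mass at $Z_s$. Let the mass spread deterministically according to the transition matrices, and remove it when it dies or later meets $Z$. Let $\Lambda_t$ be the mass released before $t$ that is still present at $t$. Equivalently,

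$$\Lambda_t=\sum_{s<t}P\big(\text{an independent copy started at }(s,Z_s)\text{ is alive at }t\text{ and avoids }Z\text{ at }s+1,\dots,t\ \big|\ Z\big). \tag{12}$$

**Lemma 4:** *Let $L\ge\max(1,\log m)$ be an integer. Except with probability $p_S=(4m)^S2^{-L}$,*

$$\Lambda_t\le B_S=(1000\,S^2L^3)^{S-1}$$

*at all times when $Z$ is alive.*

**Proof:** For $S=1$ we have $\Lambda_t=0$. Let $S\ge2$, and write $B=B_{S-1}$ and $p=p_{S-1}$. We may assume $p\le1/m$, since otherwise $p_S>1$.

*Epochs.* Put $\gamma=1/(8S^2)$. Call an interval $[a,b]$ *closing* if, from any two states at time $a$, two independent copies have probability at least $\gamma$ of meeting or suffering a death by time $b$.

Starting from the initial time $a_0$, let $a_{j+1}$ be the least $b$ for which $[a_j,b]$ is closing. The *epochs* are the intervals $[a_j,a_{j+1}-1]$; the last epoch runs to the final time. No epoch is itself closing.

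Put $n=16S^2L$. Consider the mass released before $a_j$ and present at $a_{j+n}$, counted only if $Z$ is then alive. Its expectation is at most $m(1-\gamma)^n\le2^{-L}$. Except with probability $m2^{-L}$, it is thus at most 1 for every $j$. It remains to bound the mass released in $n+1$ consecutive epochs.

*Phases.* In each epoch there are initial states $x,y$ whose independent copies both survive and remain apart with probability greater than $1-\gamma$. Let $h_t$ and $k_t$ be the most likely states of the respective copies at time $t$. Each has probability at least $1/(2S)$.

If the copy from $x$ visits the path $k$, then at its first visit the other copy is there with conditional probability at least $1/(2S)$. Such a visit therefore has probability at most $2S\gamma$. It follows that a chain at $(t,h_t)$ visits $k$ during the rest of the epoch with probability at most

$$2S\cdot2S\gamma=1/2 .$$

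In particular, $h_t\ne k_t$.

Divide the trajectory in each epoch into *phases*. The first runs until just before $Z$ visits $k$, the next until just before it visits $h$, and so on alternately. A phase that begins on $h$ is the last of its epoch with probability at least $1/2$. Except with probability $m2^{-L}$, every epoch has at most $2L+2$ phases.

*One phase.* During a phase, $Z$ is a chain with $S-1$ states, if entry to the avoided path is counted as death. Release mass in this reduced chain from the start of the phase. Let $M$ be the total mass that dies in the reduced chain while $Z$ is alive in it.

Of the mass released in the phase, at most $B+1+M$ can be present in the original chain at any time, provided the inductive bound holds for the reduced chain. Indeed, mass that has left the reduced chain during the phase is counted in $M$, and the remainder is at most $B+1$.

To bound $M$, note that $Z$ and a copy released at time $s$ are exchangeable after $s$. So the probability that the copy dies strictly first, before they meet, equals the probability that $Z$ does. Summing over $s$, we see that $EM$ is at most the expected mass present just before the death of $Z$. Thus, from any start in the reduced chain,

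$$EM\le B+1+mp\le B+2. \tag{13}$$

Stop accumulating $M$ when the mass $\Lambda$ of the reduced chain first exceeds $B$. Until then, one step increases $M$ by at most $B+1$. At any earlier stopping time, the expected future increase is at most $2B+2$: at most $B$ from the mass present, and at most $B+2$ from new releases, by (13).

A further increase of $4B+4$ therefore has conditional probability at most $1/2$. Applying this $L$ times, and allowing for overshoot, gives $M\le5L(B+1)$ except with probability $p+2^{-L}$. The phase then contributes at most $6L(B+1)$.

There are at most $m$ times at which a phase can begin. The total probability of all exceptions is at most $m(p+3\cdot2^{-L})\le4mp=p_S$. Outside them,

$$\Lambda_t\le1+(n+1)(2L+2)\,6L(B+1)\le1000\,S^2L^3B\le B_S .\qquad∎$$

**Proof of Theorem 2:** Let $\omega_{it}$ be the observation of market $i$ at stage $t$, consisting of its current state and its outcome. Let $\omega$ be the collection of all observations. A *rule of order $d$* gives each level $Y_j$ as a sum of terms, each depending on at most $d$ observations available at the stage of activity $j$. It has at most $N(N+1)^d$ coefficients.

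Any such rule defines a feasible plan,

$$X=Y^+,\qquad u=(a+D-AX)^+ .$$

With $\beta=c+|A|^{\mathsf T}\alpha$, the cost of this plan is at most

$$\Phi(Y)=c\cdot Y+\beta\cdot Y^-+\alpha\cdot(a+D-AY)^+ . \tag{14}$$

The function $\Phi$ is convex and piecewise linear. Its Lipschitz constant in each coordinate is at most $4NU^2$. We first show that $E\Phi$ is small for some rule of low order.

*Perturbing the outcomes.* Let $W_{itz}$ be the outcome that market $i$ would draw at stage $t$ if it were in state $z$. Take all these variables independent. Conditioning on $\omega$ fixes the variables actually used. The others remain independent, with their original distributions.

Obtain $W'$ from $W$ by redrawing each variable independently with probability $\delta$. Then $W'$ has the same distribution as $W$. Let $(X^*,u^*)$ be an optimal plan with $X^*\le U$, and put

$$\bar X=E[X^*(W')\mid\omega],\qquad \bar u=E[u^*(W')\mid\omega],\qquad \bar D=E[D(W')\mid\omega].$$

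By linearity,

$$A\bar X+\bar u\ge a+\bar D,\qquad \bar X,\bar u\ge0,\qquad E[c\cdot\bar X+\alpha\cdot\bar u]=v. \tag{15}$$

Suppose the two versions of a market are in different states at time $t$. Consider the last time $s<t$ at which they agreed. The variable used on the next step was redrawn, and the perturbed path then avoided the true path through time $t$. While doing so, it used only redrawn or unobserved variables. By (12), the conditional probability of disagreement at $t$, given $\omega$, is therefore at most $\delta\Lambda_t$.

Apply Lemma 4 to every market, with $L$ a sufficiently large multiple of $S\log(NU/\eta)$. Choose

$$\delta=\frac{\varepsilon}{2(B_S+1)} .$$

Outside an exceptional set of paths $\omega$, each observed demand vector recurs in $W'$, at the same market and stage, with conditional probability at least $1-\varepsilon/2$. All demands are nonnegative, so

$$\bar D\ge(1-\varepsilon/2)D\ge D/(1+\varepsilon). \tag{16}$$

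Since $\alpha\cdot D\le N^2U^2$, we can choose $L$ so that the exceptional set contributes at most $\eta/4$ to $E[\alpha\cdot D]$. From (15) and (16),

$$E\Phi(\bar X)\le v+\varepsilon E[\alpha\cdot D]+\eta/4. \tag{17}$$

If $a\ge0$, then $(1+\varepsilon)(A\bar X+\bar u)\ge a+D$ outside the exceptional set. Hence also

$$E\Phi\big((1+\varepsilon)\bar X\big)\le(1+\varepsilon)v+\eta/4. \tag{18}$$

*Lowering the order.* We use the Hoeffding decomposition [12, Chapter 8]. A function $f$ of independent variables is an orthogonal sum $\sum_If_I$, where $f_I$ depends only on the variables in $I$ and $|f_I|\le2^{|I|}\max|f|$. Moreover,

$$E[f(W')\mid W]=\sum_I(1-\delta)^{|I|}f_I(W).$$

Apply this to $f=X^*_j$, which involves only variables up to the stage of activity $j$. Discard the terms with $|I|>d$. The resulting error has root mean square at most $(1-\delta)^dU$.

Now condition on $\omega$, which cannot increase this error. The expression $E[f_I\mid\omega]$ depends only on which variables in $I$ were used, and on their values. It is thus a function of at most $|I|$ observations, all available at the stage of activity $j$.

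We have obtained a rule of order $d$ approximating $\bar X$. Its coefficients, and those of its multiple by $1+\varepsilon$, have absolute value at most $R=2U(2N+2)^d$. By the Lipschitz bound on $\Phi$, a choice

$$d=O\big(\delta^{-1}\log(NU/\eta)\big)$$

increases the left sides of (17) and (18) by at most $\eta/4$.

*The linear program.* Draw independent paths $\omega$, and minimize the sample average of (14) over all rules of order $d$ with coefficients in $[-R,R]$. This is a linear program.

The number of coefficients is at most $N(N+1)^d$. The range of (14), and its Lipschitz constant in the coefficients, are at most $N^{O(d)}U^{O(1)}$. Apply Hoeffding's inequality on a grid of coefficients. A sample of size $N^{O(d)}(U/\eta)^{O(1)}$ then makes the sample average uniformly accurate within $\eta/4$, with probability at least $1-\eta$.

The minimizing rule is consequently within $\eta/2$ of the best rule in the class. Together with (17) and (18), this proves both cost bounds. Substituting the values of $L$, $B_S$, $\delta$ and $d$ gives (3). ∎

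The exponents in (1) and (3) grow quickly with $q$ and $S$. We do not claim that they are best possible or that the procedures are practical as they stand. Theorem 1 also requires finitely many stock positions. It does not settle whether a fixed number of continuously divisible stocks, under arbitrary dependence, can be handled in quasi-polynomial time.
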